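\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EF}{\mathrm{E_{log}}}
\newcommand{\A}{\mathcal{A}}

\title{On the logarithmic energy of orthogonal polynomial\\ point processes on the unit interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beltr\'an, Delgado, Fern\'andez and S\'anchez-Lara found a three-term expansion for the expected logarithmic energy of the Gegenbauer determinantal point processes on $[-1,1]$. We prove that the same expansion holds for every measure in the Szeg\H{o} class, and more generally whenever the Verblunsky coefficients satisfy $\sum_{k\le M}k\alpha_k^2=o(M)$. Here $o(M)$ cannot be replaced by $O(M)$. For Jacobi weights we give the expected energy in closed form. We also show that no fixed measure with almost everywhere positive density has a smaller third term, that an explicit discrete measure does, and that no fixed measure attains the third term of the minimal energy along the full sequence of sample sizes.
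\end{abstract}

\section{Introduction}

To $N$ distinct points of $[-1,1]$ one associates the logarithmic energy
\[
\EF(x_1,\ldots,x_N)=-\sum_{i\neq j}\log|x_i-x_j|.
\]
It has a unique minimizing set, the Fekete set, and the minimal value is
\begin{equation}\label{eq:fekete}
\epsilon_N=N^2\log2-N\log N-2N\log 2-\tfrac14\log N+O(1),
\end{equation}
see \cite{BDFS}, and \cite{Br} for the complete expansion.

Random configurations of low energy can be produced with determinantal point processes (DPPs). Throughout the paper, $\sigma$ is a probability measure on $[-1,1]$ with infinite support, $\sigma'$ is the density of its absolutely continuous part, and $p_0,p_1,\ldots$ are its orthonormal polynomials. The DPP with kernel $K_N(x,y)=\sum_{j<N}p_j(x)p_j(y)$ has $N$ points, with joint law proportional to
\[
\prod_{i<j}(x_i-x_j)^2\,d\sigma(x_1)\cdots d\sigma(x_N).
\]
We write $\EE_\sigma$ for the expectation under this law and put $\E(\sigma,N)=\EE_\sigma\EF$, which is always finite. The Chebyshev measure $dx/(\pi\sqrt{1-x^2})$ is denoted by $\omega$.

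The main theorem of Beltr\'an, Delgado, Fern\'andez and S\'anchez-Lara \cite{BDFS} states that, for the Gegenbauer weights $(1-x^2)^{\lambda-1/2}$ with $\lambda>-1/2$,
\begin{equation}\label{eq:exp}
\E(\sigma,N)=\A_N+o(N),\qquad \A_N=N^2\log2-N\log N+(1-\gamma-2\log2)N,
\end{equation}
where $\gamma$ is Euler's constant. For $\lambda=0$ they obtain an exact formula. The excess $1-\gamma$ per point over \eqref{eq:fekete} is the renormalized energy of the sine process, computed by Borodin and Serfaty \cite{BS}. Energies attached to a single orthogonal polynomial have been studied for Szeg\H{o} weights in \cite{BMRW}, but we know of no version of \eqref{eq:exp} for general measures. We address three questions.
\begin{enumerate}
\item[I)] What is the remainder in \eqref{eq:exp} for the classical weights?
\item[II)] For which measures does \eqref{eq:exp} hold?
\item[III)] Can another measure do better? This is the optimal measure problem of \cite{BDFS}.
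\end{enumerate}

The first question is settled by differentiating Selberg's integral. This device goes back to Dyson \cite{Dy} on the circle; see also \cite{BMSS}. Let $\psi$ be the digamma function and put
\[
F_c(m)=\tfrac12(m+c-1)(m-c)\psi(m+c)+\tfrac12q_c\,\psi(c)-\tfrac14m(m+1-2c),\qquad q_c=c(c-1).
\]

\begin{thm}\label{th:jacobi}
Let $d\sigma$ be proportional to $(1-x)^{a-1}(1+x)^{b-1}dx$, with $a,b>0$ fixed. For $N\ge2$,
\begin{align*}
\E(\sigma,N)={}&(1-\gamma)N-N(N-1)\log2-F_a(N)-F_b(N)-F_1(N+1)\\
&+F_{a+b}(2N-1)-F_{a+b}(N-1)\\
={}&\A_N+\tfrac12(q_a+q_b)\log N+C_{a,b}+O(1/N),
\end{align*}
where $C_{a,b}=(1-\frac12q_{a+b})\log2-\frac12(q_a\psi(a)+q_b\psi(b))+\frac14(a^2+a+b^2+b)-\frac58$. For Gegenbauer weights the remainder in \eqref{eq:exp} is therefore $(\lambda^2-\frac14)\log N+O(1)$.
\end{thm}

Our main result concerns the second question. Let $\mu$ be the even probability measure on the unit circle whose image under $e^{i\theta}\mapsto\cos\theta$ is $\sigma$. Its Verblunsky coefficients $\alpha_0,\alpha_1,\ldots$ (see \cite{Si}) lie in $(-1,1)$, and they all vanish when $\sigma=\omega$. Set
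\[
S_M=\sum_{k=0}^{M-1}(k+1)\log\frac1{1-\alpha_k^2}.
\]

\begin{thm}\label{th:main}
There is an absolute constant $Q$ such that, for every $\sigma$ and all integers $N\ge2$ and $M\ge3N$,
\begin{equation}\label{eq:main}
|\E(\sigma,N)-\E(\omega,N)|\le Q\left(\frac{N^2}{M}+\sqrt{NS_M}+S_M\right).
\end{equation}
Consequently, \eqref{eq:exp} holds whenever
\begin{equation}\label{eq:cond}
\sum_{k\le M}k\alpha_k^2=o(M),\qquad M\to\infty.
\end{equation}
In particular it holds for every $\sigma$ in the Szeg\H{o} class $\int\log\sigma'\,d\omega>-\infty$, with no restriction on the singular part.
\end{thm}

Condition \eqref{eq:cond} goes well beyond the Szeg\H{o} class. It is satisfied by some purely singular measures, namely those with sufficiently sparse coefficients that tend to zero without being square summable \cite[\S12.5]{Si}. Inequality \eqref{eq:main} also gives rates, such as a remainder $O(\sqrt{N\log N})$ when $\alpha_k=O(1/k)$. We do not claim that these rates are optimal.

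For the third question we begin with a lower bound. Let $T_k$ be the Chebyshev polynomials, and let $m_k=\int T_k(x)K_N(x,x)\,d\sigma(x)$, which depends on $N$.

\begin{thm}\label{th:lower}
If $\sigma'>0$ almost everywhere on $[-1,1]$, then
\[
\E(\sigma,N)\ge\A_N+\frac12\sum_{k=1}^N\frac{m_k^2}{k}-o(N).
\]
\end{thm}

So among fixed measures with almost everywhere positive density, the Szeg\H{o} measures are optimal up to $o(N)$. The middle term lets us show that \eqref{eq:cond} is sharp.

\begin{cor}\label{cor:sharp}
Suppose that $xp_n=a_{n+1}p_{n+1}+a_np_{n-1}$, where $a_n>0$ is nondecreasing and tends to $1/2$. Then \eqref{eq:exp}, \eqref{eq:cond} and $n(1-4a_n^2)\to0$ are equivalent. In particular, \eqref{eq:exp} fails for the Pollaczek measure with $4a_n^2=n/(n+1)$, which satisfies $\sum_{k\le M}k\alpha_k^2=O(M)$ and $\log\sigma'\in L^p(\omega)$ for all $0<p<1$.
\end{cor}

Our last result treats the third question without a positivity assumption.

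\begin{thm}\label{th:optimal}
Let $c(\sigma)=\limsup_{N\to\infty}(\E(\sigma,N)-\epsilon_N)/N$.
\begin{enumerate}
\item[(i)] For fixed $N\ge2$ we have $\inf_\sigma\E(\sigma,N)=\epsilon_N$, even if $\sigma$ is required to have a positive polynomial density. No measure with infinite support attains the infimum.
\item[(ii)] There is an explicit discrete measure $\sigma_*$, with support $[-1,1]$, such that
\[
c(\sigma_*)\le\log\tfrac43=0.287\ldots<1-\gamma=0.422\ldots
\]
\item[(iii)] Every $\sigma$ satisfies $c(\sigma)\ge2\log(4\log2)-2=0.039\ldots$
\end{enumerate}
\end{thm}

It was conjectured in \cite{BDFS} that for each $N$ some Gegenbauer weight is optimal. Part (i) shows that this fails, for an elementary reason. Theorem \ref{th:lower} proves an asymptotic form of the conjecture, and part (ii) shows that its hypothesis cannot be dropped. Part (iii) proves, for measures independent of $N$, the suggestion of \cite{BDFS} that these processes miss the linear term of \eqref{eq:fekete}. We do not know the exact value of $\inf_\sigma c(\sigma)$.

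\section{Proof of Theorem \ref{th:jacobi}}

Selberg's formula \cite{FW} says that, for $s>0$, the integral of $\prod_it_i^{a-1}(1-t_i)^{b-1}\prod_{i<j}|t_i-t_j|^{2s}$ over $[0,1]^N$ is
\begin{equation}\label{eq:selberg}
Z(s)=\prod_{j=0}^{N-1}\frac{\Gamma(a+js)\Gamma(b+js)\Gamma(1+(j+1)s)}{\Gamma(a+b+(N+j-1)s)\Gamma(1+s)}.
\end{equation}
With $x_i=1-2t_i$ we get $\E(\sigma,N)=-N(N-1)\log2-(\log Z)'(1)$. The numbers $y_j=\frac12(j+c-1)(j-c)$ satisfy $y_{j+1}-y_j=j$, so summation by parts gives
\[
\sum_{j=0}^{m-1}j\psi(c+j)=y_m\psi(c+m)-y_0\psi(c)-\frac12\sum_{j=0}^{m-1}(j+1-c)=F_c(m).
\]
Since $\psi(2)=1-\gamma$, the exact formula follows. Next, the expansion
\[
\psi(m+c)=\log m+\frac{c-1/2}{m}-\frac{q_c+1/6}{2m^2}+O(m^{-3})
\]
yields
\[
F_c(m)=\frac{m^2-m-q_c}{2}\log m-\frac{m^2}4+\Big(c-\frac12\Big)m+\frac{q_c\psi(c)}2-\frac{c^2+c}4+\frac5{24}+O(1/m).
\]
In particular, up to $O(1/N)$,
\begin{align*}
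F_1(N+1)={}&\tfrac12(N^2+N)\log N-\tfrac14N^2+\tfrac12N+\tfrac5{24},\\
F_c(2N-1)-F_c(N-1)={}&\tfrac32(N^2-N)\log N+(2N^2-3N+1-\tfrac12q_c)\log2\\
&-\tfrac34N^2+(c-\tfrac12)N.
\end{align*}
Substituting into the exact formula gives the expansion. Gegenbauer weights correspond to $a=b=\lambda+\frac12$. \qed

\section{First formulas and bounds}

From now on $Q$ denotes a positive absolute constant, not always the same. Write $x_i=\cos\theta_i$ with $\theta_i\in[0,\pi]$. For an even $2\pi$-periodic function $F$ let
\[
W[F]=\sum_{i\ne j}\big(F(\theta_i-\theta_j)+F(\theta_i+\theta_j)\big).
\]
Given $0<\delta\le1$, put $r=e^{-\delta}$ and
\begin{gather*}
\ell(s)=-\log|1-e^{is}|,\qquad \ell_\delta(s)=-\log|1-re^{is}|=\sum_{k\ge1}\frac{r^k}k\cos ks,\\
\kappa(s)=2\ell(s)-2\ell_\delta(s)+\delta=\log\left(1+\frac{\sinh^2(\delta/2)}{\sin^2(s/2)}\right).
\end{gather*}
We abbreviate $W=W[\ell]$, $W_\delta=W[\ell_\delta]$ and $D=\frac12W[\kappa]\ge0$. Thus $W_\delta$ is the energy smoothed at scale $\delta$, and $D$ accounts for the close pairs. Since $\ell(\theta-t)+\ell(\theta+t)=-\log(2|\cos\theta-\cos t|)$,
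\begin{equation}\label{eq:split}
\EF=N(N-1)\log2+W,\qquad W=W_\delta+D-\delta N(N-1).
\end{equation}
Moreover $D=\sum_{i<j}d_{ij}$, where
\begin{equation}\label{eq:d}
d_{ij}=\kappa(\theta_i-\theta_j)+\kappa(\theta_i+\theta_j)=\log\frac{x_i^2+x_j^2-2x_ix_j\cosh\delta+\sinh^2\delta}{(x_i-x_j)^2}.
\end{equation}
The law of the DPP is proportional to $e^{-W}d\sigma^N$. The function $e^{-W}$ is the square of the determinant with rows $(1,2T_1(x_i),\ldots,2T_{N-1}(x_i))$, so by orthogonality
\begin{equation}\label{eq:Z}
\int e^{-W}d\omega^N=2^{N-1}N!\,.
\end{equation}

Let $X_k=\sum_iT_k(x_i)$. Its mean under $\EE_\sigma$ is $m_k$, and we call its variance $v_k$.

\begin{lem}\label{lem:fourier}
Every configuration satisfies $W_\delta\ge N\log(1-r)-2-\log(N/\delta)$. For every $\sigma$,
\begin{equation}\label{eq:fourier}
\EE_\sigma W\ge\sum_{k\ge1}\frac{r^k}k\,(2v_k+m_k^2-N)-\delta N^2-2-\log(N/\delta).
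\end{equation}
\end{lem}

\begin{proof}
From $2T_k^2=1+T_{2k}$ we get $W_\delta=\sum_k\frac{r^k}k(2X_k^2-X_{2k}-N)$. The first claim follows from Lemma \ref{lem:linear} with $y_k=X_k$. For the second, use $W\ge W_\delta-\delta N^2$, take expectations, and apply the same lemma with $y_k=m_k$.
\end{proof}

The next two lemmas bound exponential moments of the Chebyshev process. Estimates of both kinds are known for the classical ensembles, see \cite{BMSS} and \cite{JL}.

\begin{lem}\label{lem:conc}
For $|t|\le1/2$ we have $\log\EE_\omega e^{t(W-\EE_\omega W)}\le QNt^2$.
\end{lem}

\begin{proof}
The left side and its derivative vanish at $t=0$. Its second derivative is $(\log Z)''(1-t)$, with $Z$ as in \eqref{eq:selberg} and $a=b=\frac12$. We have $m^2\psi'(c+ms)=m/s+O(1)$ uniformly for $m\ge0$, $c\in\{\frac12,1\}$ and $s\in[\frac12,\frac32]$. Hence
\[
(\log Z)''(s)=\frac1s\sum_{j=0}^{N-1}\big(2j+(j+1)-(N+j-1)\big)+O(N)=O(N).\qedhere
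\]
\end{proof}

Let $g$ be a smooth real even function on the circle, with Fourier coefficients $\hat g_k$. Let $\mathcal D_n$ be the $n\times n$ Toeplitz determinant of $e^g$, and let $\beta_k$ be the Verblunsky coefficients of the normalized measure $e^gd\theta$. Szeg\H{o}'s theorem and the strong Szeg\H{o} theorem \cite[Chapters 2 and 6]{Si} state that
\begin{equation}\label{eq:szego}
\begin{split}
\log\mathcal D_n-n\hat g_0&=\sum_{k\ge0}\min(k+1,n)\log\frac1{1-\beta_k^2},\\
\sum_{k\ge1}k\hat g_k^2&=\sum_{k\ge0}(k+1)\log\frac1{1-\beta_k^2}.
\end{split}
\end{equation}

\begin{lem}\label{lem:gauss}
Let $G=\sum_ig(\theta_i)-\EE_\omega\sum_ig(\theta_i)$. Then $\log\EE_\omega e^{tG}\le t^2\sum_{k\ge1}k\hat g_k^2$ for all $t\in\R$.
\end{lem}

\begin{proof}
We may take $t=1$. The trigonometric polynomials of degree less than $N$ form a subspace of $L^2(d\theta/2\pi)$ of dimension $n=2N-1$. Let $P_+$ and $P_-$ be the projections onto its even and odd parts. As $g$ is even, $\mathcal D_n=\det(P_+e^gP_+)\det(P_-e^gP_-)$, with the determinants taken on the ranges. So the two numbers
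\[
\Lambda_\pm=\log\det(P_\pm e^gP_\pm)-\operatorname{tr}(P_\pm gP_\pm)
\]
add up to $\log\mathcal D_n-n\hat g_0$, which is at most $\sum_kk\hat g_k^2$ by \eqref{eq:szego}. By Andr\'eief's identity, $\Lambda_\pm=\log\EE e^{\sum g}-\EE\sum g$ for the DPP with kernel $P_\pm$. Thus $\Lambda_+=\log\EE_\omega e^G$, while $\Lambda_-\ge0$ by Jensen's inequality.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

We compare $\sigma$ with a smooth measure $\sigma_M$ that has the same first $M$ moments, and we compare $\sigma_M$ with $\omega$. The difficulty is that the logarithm is not a polynomial, and $\sigma$ may place points extremely close together. Formula \eqref{eq:d} will let us control such points using moments alone.

\subsection{The Bernstein--Szeg\H{o} approximation}

Let $\varphi_j$ be the orthonormal polynomials of $\mu$. Put $g(\theta)=-2\log|\varphi_M(e^{i\theta})|$ and $S=S_M$. The function $g$ is smooth and even. The probability measure $e^gd\theta/2\pi$ has Verblunsky coefficients $\alpha_0,\ldots,\alpha_{M-1},0,0,\ldots$ and the same moments as $\mu$ up to order $M$ \cite[\S1.7]{Si}. Let $\sigma_M$ be its image on $[-1,1]$. Then
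\begin{equation}\label{eq:moments}
\int P\,d\sigma^N=\int P\,d\sigma_M^N
\end{equation}
for every polynomial $P$ of degree at most $M$ in each variable. This includes $P=e^{-W}$, whose degree in each variable is $2N-2$.

Let $G$ be as in Lemma \ref{lem:gauss}. By \eqref{eq:szego} we have $\sum_kk\hat g_k^2=S$, and by Jensen's inequality $\EE_\omega e^G\ge1$. Therefore, for $t\in\R$ and any function $F\ge0$ of the configuration,
\begin{equation}\label{eq:tilt}
\log\EE_\omega e^{tG}\le t^2S,\qquad \EE_{\sigma_M}F=\frac{\EE_\omega(Fe^G)}{\EE_\omega e^G}\le\EE_\omega(Fe^G).
\end{equation}

\begin{prop}\label{prop:BS}
We have $|\EE_{\sigma_M}W-\EE_\omega W|\le Q(\sqrt{NS}+S)$.
\end{prop}

\begin{proof}
Let $\overline W=W-\EE_\omega W$ and $|t|\le1/4$. Jensen's inequality, \eqref{eq:tilt}, the Cauchy--Schwarz inequality and Lemma \ref{lem:conc} give
\[
t\,\EE_{\sigma_M}\overline W\le\log\EE_\omega e^{t\overline W+G}\le\tfrac12\log\EE_\omega e^{2t\overline W}+\tfrac12\log\EE_\omega e^{2G}\le QNt^2+2S.
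\]
Take $t=\pm\min(1/4,\sqrt{S/N})$, or let $t\to0$ if $S=0$.
\end{proof}

\subsection{The contribution of close pairs}

We would like to separate $e^D$ from $e^G$ by H\"older's inequality. However, for any fixed $q>1$ the moment $\EE_\omega e^{qD}$ is infinite when $N$ is large, because of large clusters. We therefore keep only about half of the pairs. Let $I=\{1,\ldots,\lfloor N/2\rfloor\}$, let $J$ be its complement in $\{1,\ldots,N\}$, and put
\[
D^*=\sum_{i\in I,\,j\in J}d_{ij}.
\]

\begin{lem}\label{lem:pairs}
If $\delta\le1/N$, then $\log\EE_\omega e^{D^*}\le\delta N^2$ and $\log\EE_\omega e^{25D^*/24}\le QN$.
\end{lem}

\begin{proof}
View $W$ and $W_\delta$ as functions on $(\R/2\pi\Z)^N$. They are even in each variable, so integrating against $\omega^N$ is the same as integrating against Haar measure. Let $\xi_1,\ldots,\xi_N$ be independent angles whose density is the Poisson kernel with parameter $\sqrt r$. For $i\neq j$, the density of $\xi_i\pm\xi_j$ is the Poisson kernel with parameter $r$. Hence $W_\delta(\theta)$ is the average of $W(\theta+\xi)$ over $\xi$. Jensen's inequality and translation invariance give $\int e^{-W_\delta}d\omega^N\le\int e^{-W}d\omega^N$. By \eqref{eq:split} this implies $\EE_\omega e^D\le e^{\delta N^2}$, and the first claim follows from $D^*\le D$.

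For the second claim we may assume $\delta=1/N$, since $D^*$ increases with $\delta$. Fix $s>0$ and cut $\R$ into the cells $[ks,(k+1)s)$. Let $z_k$ count the $j\in J$ with $\theta_j$ in cell $k$. Let $y_k$ count the $i\in I$ such that $\theta_i$ is in cell $k$ and $|\theta_i-\theta_j|<s$ for some $j\in J$. Nonnegative integers satisfy $yz\le y+\binom y2+\binom z2$, because $(y-z)^2+(y-z)\ge0$. Thus
\[
\#\{(i,j)\in I\times J:|\theta_i-\theta_j|<s\}\le\sum_{|k-k'|\le1}y_kz_{k'}\le3\sum_k\left(y_k+\binom{y_k}2+\binom{z_k}2\right).
\]
The binomial coefficients count distinct pairs at distance less than $s$ whose indices are both in $I$ or both in $J$.

The function $\kappa$ is positive and decreasing on $(0,\pi]$. Integrating the last inequality over its level sets gives
\[
\sum_{i\in I,\,j\in J}\kappa(\theta_i-\theta_j)\le3U+3(D-D^*),\qquad U=\sum_{i\in I}\max_{j\in J}\kappa(\theta_i-\theta_j).
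\]
Also $d_{ij}\le2\kappa(\theta_i-\theta_j)$, since $\sin^2\frac{\theta+t}2-\sin^2\frac{\theta-t}2=\sin\theta\sin t\ge0$ on $[0,\pi]^2$. So $D^*\le6U+6(D-D^*)$, which implies $\frac{25}{24}D^*\le D+\frac14U$. By \eqref{eq:split} and Lemma \ref{lem:fourier},
\[
e^{-W+25D^*/24}\le e^{-W_\delta+N+U/4}\le N^Ne^{QN}e^{U/4}.
\]
Fix the $\theta_j$ with $j\in J$. The integral of $e^{U/4}$ over the other variables is a product of $|I|$ factors, each at most
\[
1+\frac N\pi\int_{-\pi}^\pi\big(e^{\kappa(s)/4}-1\big)\,ds\le1+N\int_\R\Big(\big(1+Q\delta^2/s^2\big)^{1/4}-1\Big)\,ds.
\]
The last integral is a constant times $\delta=1/N$, so the factors are bounded. Dividing by \eqref{eq:Z}, which is at least $(N/e)^N$, proves the claim.
\end{proof}

\begin{prop}\label{prop:close}
If $\delta\le1/N$ and $\tau$ is either $\sigma$ or $\sigma_M$, then $\EE_\tau D\le Q(\delta N^2+\sqrt{NS}+S)$.
\end{prop}

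\begin{proof}
By \eqref{eq:d}, multiplying $e^{-W}$ by $e^{D^*}$ replaces some of the factors $(x_i-x_j)^2$ by other quadratics. So $e^{-W+D^*}$ extends to a polynomial of degree $2N-2$ in each variable, nonnegative on $[-1,1]^N$. Then \eqref{eq:moments} gives $\EE_\sigma e^{D^*}\le\EE_{\sigma_M}e^{D^*}$. This is only an inequality because the left side omits configurations with coincident points, which have positive $\sigma^N$-measure if $\sigma$ has atoms.

The points are exchangeable and $|I||J|\ge\frac12\binom N2$. Using Jensen's inequality and \eqref{eq:tilt}, we obtain
\[
\tfrac12\EE_\tau D\le\EE_\tau D^*\le\log\EE_{\sigma_M}e^{D^*}\le\log\EE_\omega e^{D^*+G}.
\]
For $0<t\le1/25$ write
\[
e^{D^*+G}=\big(e^{D^*}\big)^{1-25t}\big(e^{25D^*/24}\big)^{24t}\big(e^{G/t}\big)^t.
\]
H\"older's inequality, Lemma \ref{lem:pairs} and \eqref{eq:tilt} give $\log\EE_\omega e^{D^*+G}\le\delta N^2+QNt+S/t$. Take $t=\min(1/25,\sqrt{S/N})$, or let $t\to0$ if $S=0$.
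\end{proof}

\subsection{End of the proof}

Let $L=M-2N$ and $\delta=1/L$. Then $\delta\le1/N$ and $\delta\le3/M$. Lemma \ref{lem:approx} provides an even trigonometric polynomial $V$ of degree at most $L$ with $|\ell-V|\le Q\kappa$. Thus $|W-W[V]|\le QD$. Since $W[V]$ is a polynomial of degree at most $L$ in each $x_i$, \eqref{eq:moments} gives $\EE_\sigma W[V]=\EE_{\sigma_M}W[V]$. Hence
\[
|\EE_\sigma W-\EE_{\sigma_M}W|\le Q(\EE_\sigma D+\EE_{\sigma_M}D).
\]
Propositions \ref{prop:BS} and \ref{prop:close} now prove \eqref{eq:main}.

Condition \eqref{eq:cond} forces $\alpha_k\to0$, and therefore $S_M=o(M)$. Take $M=RN$ with a fixed integer $R\ge3$. By \eqref{eq:main} and Theorem \ref{th:jacobi},
\[
\limsup_{N\to\infty}\frac{|\E(\sigma,N)-\A_N|}N\le\frac QR.
\]
Letting $R\to\infty$ gives \eqref{eq:exp}. Finally, if $\sigma$ is in the Szeg\H{o} class, then $\sum_k\alpha_k^2<\infty$ by Szeg\H{o}'s theorem, whatever the singular part \cite[Chapter 2]{Si}. Kronecker's lemma then gives \eqref{eq:cond}. \qed

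\section{Proof of Theorem \ref{th:lower}}

We first bound the variances $v_k$ from below. The argument passes through convergence in measure to the sine kernel, which is known in great generality \cite{Lu}. We derive the version we need from a theorem of M\'at\'e, Nevai and Totik.

\begin{lem}\label{lem:var}
Assume $\sigma'>0$ almost everywhere, and let $n=2N-1$. There are numbers $\eta_N\ge0$ tending to zero such that $4v_k\ge\min(k,n)-\eta_Nn$ for all $k\ge1$.
\end{lem}

\begin{proof}
Let $f\,d\theta/2\pi$ be the absolutely continuous part of $\mu$, and let $w_j(\theta)=|\varphi_j(e^{i\theta})|^2f(\theta)$. Since $f>0$ almost everywhere, $w_j\to1$ in $L^1(d\theta)$ \cite{MNT}.

Let $\mathcal K$ be the reproducing kernel in $L^2(\mu)$ of the trigonometric polynomials of degree less than $N$. Since $\mu$ is even,
\[
2K_N(\cos\theta,\cos t)=\mathcal K(\theta,t)+\mathcal K(\theta,-t).
\]
Let $\varphi_n^*(z)=z^n\varphi_n(1/z)$. Then $\varphi_n/\varphi_n^*$ is a Blaschke product of degree $n$. On the circle it equals $e^{i\Theta(\theta)}$, where $\Theta'$ is positive and has mean $n$. The Christoffel--Darboux formula gives
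\begin{equation}\label{eq:CD}
|\mathcal K(\theta,t)|^2f(\theta)f(t)=w_n(\theta)w_n(t)\,\frac{\sin^2\frac12(\Theta(\theta)-\Theta(t))}{\sin^2\frac12(\theta-t)},\qquad \Theta'=\frac1{w_n}\sum_{j<n}w_j .
\end{equation}
Hence $\Theta'/n\to1$ in measure, and then in $L^1$ by Scheff\'e's lemma. It follows that $\Theta(\theta+s/n)-\Theta(\theta)\to s$ in $L^1(d\theta)$, uniformly for bounded $s$.

For $(\theta,s)\in(0,\pi)\times\R$ put $t=\theta+s/n$ and
\[
\Phi_N(\theta,s)=\frac4{n^2}K_N(\cos\theta,\cos t)^2f(\theta)f(t)\,\mathbf 1_{\{0<t<\pi\}},\qquad \Phi(s)=\frac{\sin^2(s/2)}{(s/2)^2}.
\]
By \eqref{eq:CD}, $\Phi_N\to\Phi$ in measure on bounded sets. The reflected term does not contribute, because $|\mathcal K(\theta,-t)|^2f(\theta)f(t)\le w_n(\theta)w_n(t)/\sin^2\frac{\theta+t}2$. As $\Phi_N\ge0$ and $\Phi$ is integrable, dominated convergence gives $\iint(\Phi-\Phi_N)_+\to0$.

Now $v_k=\frac12\iint(T_k(x)-T_k(y))^2K_N(x,y)^2\,d\sigma(x)\,d\sigma(y)$. Discarding the singular part of $\sigma$, we find, uniformly in $k\geq1$,
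\begin{align*}
v_k&\ge\frac n{8\pi^2}\int_\R\int_0^\pi\big(\cos k\theta-\cos k(\theta+s/n)\big)^2\Phi(s)\,d\theta\,ds-o(n)\\
&=\frac n{4\pi}\int_\R\sin^2\Big(\frac{ks}{2n}\Big)\Phi(s)\,ds-o(n)=\frac{\min(k,n)}4-o(n).
\end{align*}
The last step uses $\int_\R u^{-2}\sin^2(au)\sin^2u\,du=\frac\pi2\min(a,1)$ for $a>0$.
\end{proof}

Fix $0<\varepsilon<1/2$ and apply \eqref{eq:fourier} with $\delta=\varepsilon/N$. Lemma \ref{lem:var} and $v_k\ge0$ give
\[
4v_k\ge\min(k,n)-\min(k,\eta_Nn)\ge\min(k,n)-\sqrt{k\eta_Nn}.
\]
The square roots contribute $o(N)$ to \eqref{eq:fourier}, since $\sum_kr^k/\sqrt k\le\sqrt{\pi/\delta}$. As $N=(n+1)/2$, the main part is
\begin{align*}
\sum_{k\ge1}\frac{r^k}k\Big(\frac{\min(k,n)}2-N\Big)&=\frac12\log(1-r)-\frac12\sum_{k=1}^nr^k\Big(\frac nk-1\Big)\\
&\ge-N\log(2N)+(1-\gamma)N-o(N),
\end{align*}
where we used $r^k\le1$. Finally, $r^k\ge1/2$ for $k\le N$. With \eqref{eq:split} we conclude that
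\[
\E(\sigma,N)\ge\A_N+\frac12\sum_{k\le N}\frac{m_k^2}k-\varepsilon N-o(N).
\]
Since $\varepsilon$ is arbitrary, the theorem follows. \qed

\section{Proof of Corollary \ref{cor:sharp}}

Let $e_n=1-4a_n^2$. This sequence is nonincreasing and tends to zero. The measure $\sigma$ is symmetric, so $\alpha_{2n}=0$. With $u_0=1$ and $u_n=-\alpha_{2n-1}$, the Geronimus relations \cite[\S13.1]{Si} read $(1+u_{n-1})(1-u_n)=1-e_n$, that is,
\[
u_n=\frac{u_{n-1}+e_n}{1+u_{n-1}}.
\]
The right side increases with both $u_{n-1}$ and $e_n$, and $u_1<u_0$. By induction, $u_n$ is positive and nonincreasing. Hence $u_n^2\le u_nu_{n-1}=e_n+u_{n-1}-u_n$. This shows that $u_n\to0$, and that
\begin{equation}\label{eq:un}
\sum_{n\le M}nu_n^2\le\sum_{n\le M}ne_n+\sum_{n<M}u_n=\sum_{n\le M}ne_n+o(M).
\end{equation}
So $ne_n\to0$ implies \eqref{eq:cond}, which implies \eqref{eq:exp} by Theorem \ref{th:main}.

Suppose now that $ne_n\not\to0$. By monotonicity there is $c>0$ with $e_{2N}\ge c/N$ for infinitely many $N$, and we consider only these $N$. Put $h=\sqrt{c/N}$. The zeros of $p_{2N}$ are the eigenvalues of a Jacobi matrix of norm at most $2a_{2N}\le\sqrt{1-h^2}$. So they have the form $\cos\theta$ with $\theta\in[h,\pi]$. Multiplying the Gauss quadrature weights at these zeros by $K_N(x,x)$, we obtain a positive measure $\rho$ of mass $N$ on $[h,\pi]$ such that $\int\cos k\theta\,d\rho=m_k$ for $k\le N$.

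Fix a smooth even function $\chi$, supported in $[-1,1]$ and with positive integral. Expand $\chi(\theta/h)=\sum_{k\ge0}\chi_k\cos k\theta$ on $[-\pi,\pi]$. Then $\chi_0$ is a fixed positive multiple of $h$, and $\chi_k=O(h(1+kh)^{-3})$. In particular $\sum_kk\chi_k^2=O(1)$ and $\sum_{k>N}|\chi_k|=O(1/N)$. Therefore
\[
0=\int\chi(\theta/h)\,d\rho=N\chi_0+\sum_{k=1}^N\chi_km_k+O(1).
\]
Since $N\chi_0$ is a fixed positive multiple of $\sqrt N$, the Cauchy--Schwarz inequality gives $\sum_{k\le N}m_k^2/k\ge c'N$ for some $c'>0$ and all large $N$ under consideration. The sequence $a_n$ has bounded variation and tends to $1/2$, so $\sigma'>0$ on $(-1,1)$ by the theorem of M\'at\'e and Nevai \cite{MN}. Theorem \ref{th:lower} now shows that \eqref{eq:exp} fails.

The case $e_n=1/(n+1)$ is the Pollaczek measure with parameters $\lambda=a=\frac12$, $b=0$ \cite[\S18.35]{DLMF}. Its density at $x=\cos\theta$ is proportional to $e^{(\theta-\pi/2)\cot\theta}/\cosh(\frac\pi2\cot\theta)$. Thus $|\log\sigma'|\le Q/\sin\theta$, which is in $L^p(\omega)$ for $p<1$. The bound $\sum_{k\le M}k\alpha_k^2=O(M)$ follows from \eqref{eq:un}. \qed

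\section{Proof of Theorem \ref{th:optimal}}

\subsection{A fixed number of points}

The functions $e^{-\EF}$ and $\EF\,e^{-\EF}$ extend continuously to $[-1,1]^N$. So $\E(\sigma,N)$ is defined and weakly continuous on the probability measures with at least $N$ points in their support. It equals $\epsilon_N$ at the uniform measure on the Fekete set, and this measure is a weak limit of positive polynomial densities. If the support of $\sigma$ is infinite, the process differs from the Fekete set with positive probability, so $\E(\sigma,N)>\epsilon_N$. This proves (i).

\subsection{A measure with a smaller third term}

Let $(\nu_j)_{j\ge0}=(0,\frac12,\frac14,\frac34,\frac18,\ldots)$ be the binary van der Corput sequence. With braces denoting the fractional part, define
\[
\theta_j=\pi\{\nu_j+\tfrac13\},\qquad y_j=\cos\theta_j.
\]
Let $\sigma_*$ give $y_j$ a mass proportional to $e^{-j^4}$. Discrete measures with rapidly decaying masses are a familiar source of examples in this subject, see \cite{ST}. The points $e^{2i\theta_j}$ form a Leja sequence on the circle. For such sequences L\'opez-Garc\'ia and Wagner \cite{LW} proved that
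\begin{equation}\label{eq:leja}
\sum_{\substack{i,j<N\\ i\ne j}}\ell(2\theta_i-2\theta_j)\le-N\log N+N\log\tfrac43 ;
\end{equation}
see \cite{LM} for finer asymptotics. We transfer this bound to the interval.

\begin{lem}\label{lem:transfer}
We have $\EF(y_0,\ldots,y_{N-1})\le\epsilon_N+N\log\frac43+O(\log^3N)$.
\end{lem}

\begin{proof}
Let $\Delta(\theta)=\#\{j<N:\theta_j\le\theta\}-N\theta/\pi$ and $\langle\theta\rangle=\min(\theta,\pi-\theta)$. The first $N$ points $e^{2i\theta_j}$ split into at most $1+\log_2N$ sets of equally spaced points, so $|\Delta|\le1+\log_2N$. The numbers $\nu_j$ with $j<N$ are dyadic with denominator less than $2N$, so $\langle\theta_j\rangle\ge\pi/(6N)$. Together these give
\begin{equation}\label{eq:disc}
|\Delta(\theta)|\le Q\min(1,N\langle\theta\rangle)\log N.
\end{equation}
Since $\ell(2s)=\ell(s)+\ell(s+\pi)$, we can write
\[
\ell(\theta-t)+\ell(\theta+t)=\ell(2\theta-2t)+R(\theta,t),\qquad R(\theta,t)=\ell(\theta+t)-\ell(\pi+\theta-t).
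\]
The kernel $R$ is smooth on $[0,\pi]^2$ except at the corners. Its integral over $[0,\pi]$ in either variable is zero, and $|\partial_\theta\partial_tR|\le Q(\langle\theta\rangle+\langle t\rangle)^{-2}$. Integrating by parts in each variable and using \eqref{eq:disc}, we get
\[
\sum_{i,j<N}R(\theta_i,\theta_j)=\iint\partial_\theta\partial_tR(\theta,t)\,\Delta(\theta)\Delta(t)\,d\theta\,dt=O(\log^3N).
\]
On the diagonal $R(\theta,\theta)=\ell(2\theta)+\log2$, and in the same way
\[
\sum_{j<N}\ell(2\theta_j)=-2\int_0^\pi\ell'(2\theta)\Delta(\theta)\,d\theta=O(\log^2N).
\]
Hence $W=\sum_{i\ne j}\ell(2\theta_i-2\theta_j)-N\log2+O(\log^3N)$. Now use \eqref{eq:leja}, \eqref{eq:split} and \eqref{eq:fekete}.
\end{proof}

It remains to see that the DPP of $\sigma_*$ is concentrated on $\{y_0,\ldots,y_{N-1}\}$. Any other set of $N$ atoms has a largest index $m\ge N$, and there are at most $2^m$ such sets for each $m$. The points $y_0,\ldots,y_m$ are at mutual distances at least $1/(Qm^2)$. So all their subsets have energy at most $Qm^2\log m$ in absolute value. Compared with the first $N$ atoms, the product of the masses is smaller by a factor of at least $e^{m^4-(N-1)^4}\ge e^{m^3}$. Therefore
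\[
|\E(\sigma_*,N)-\EF(y_0,\ldots,y_{N-1})|\le\sum_{m\ge N}2^me^{-m^3+Qm^2\log m}\longrightarrow0.
\]
With Lemma \ref{lem:transfer}, this proves (ii).

\subsection{A lower bound for every measure}

We combine two known ideas. Low energy forces nearly equal gaps, by convexity (see \cite{Le}). On the other hand, as de Bruijn and Erd\H{o}s observed \cite{BE}, gaps created by inserting one point at a time cannot stay nearly equal.

Let $N\ge3$ and $n=N-1$, and order the angles as $\theta_1<\cdots<\theta_N$. The inner angles $\theta_2,\ldots,\theta_{N-1}$ cut $[0,\pi]$ into $n$ intervals. Call their lengths $\pi t_1,\ldots,\pi t_n$.

\begin{lem}\label{lem:gaps}
With $B=\sum_{j=2}^{N-1}\ell(2\theta_j)$, every configuration satisfies
\[
\EF\ge\epsilon_N-2\sum_{i=1}^n\log(nt_i)+B-Q\log N.
\]
\end{lem}

\begin{proof}
Moving $\theta_1$ to $0$ and $\theta_N$ to $\pi$ can only lower the energy, so assume they are there. The $2n$ points $e^{\pm i\theta_j}$ then have logarithmic energy $2W-2B-6\ell(\pi)$.

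Group the ordered pairs of these points by their difference $k\in\{1,\ldots,2n-1\}$ in cyclic order. The function $\ell$ is convex on $(0,2\pi)$, so group $k$ contributes at least $2n\ell(\pi k/n)$. These bounds add up to $-2n\log(2n)$, the energy of the roots of unity. For $k=1$ and $k=2n-1$ we use $\ell(s)\ge-\log s$ instead. Each of these two groups then contributes at least
\[
-2\sum_i\log(\pi t_i)\ge2n\ell(\pi/n)-2\sum_i\log(nt_i)-Q.
\]
Thus $W\ge-n\log(2n)-2\sum_i\log(nt_i)+B-Q$. The lemma follows from \eqref{eq:split} and \eqref{eq:fekete}.
\end{proof}

For the process with $n+1$ points put
\[
Y_n=-\EE_\sigma\sum_i\log(nt_i)\ge0,\qquad h_n=-\EE_\sigma\sum_it_i\log t_i\in[0,\log n].
\]
Each $Y_n$ is finite, by Lemma \ref{lem:gaps} and $\ell\ge-\log2$.

We may assume $c(\sigma)<\infty$. Then \eqref{eq:fourier} with $\delta=1/N$ gives $m_k=o(N)$ for each fixed $k$. So $N^{-1}K_N(x,x)\,d\sigma\to\omega$ weakly. The truncations $\min(\ell(2\theta),C)$ are continuous, and their means tend to $0$ as $C\to\infty$. It follows that $\EE_\sigma B\ge-o(N)$, and Lemma \ref{lem:gaps} gives
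\begin{equation}\label{eq:Y}
\limsup_{n\to\infty}Y_n/n\le c(\sigma)/2.
\end{equation}

If one finite-dimensional subspace of $L^2(\sigma)$ contains another, then its DPP stochastically dominates the DPP of the smaller one \cite{Go}, \cite[\S3.7]{Ly}. By Strassen's theorem, the processes with $n+1$ and $n+2$ points can therefore be coupled so that the second contains the first. The inner angles then gain exactly one element. So one length $t$ splits into $st$ and $(1-s)t$, with $0<s<1$.

This adds $\log(ts(1-s))$ to $\sum_i\log t_i$. It adds $tH(s)$ to $-\sum_it_i\log t_i$, where $H(s)=-s\log s-(1-s)\log(1-s)$. Let $c_0=\log(4\log2)$. By Lemma \ref{lem:entropy} and $\log y\le y-1$,
\[
\log\big(ts(1-s)\big)\le\log\big(tH(s)\big)-c_0\le ntH(s)-1-\log n-c_0.
\]
Taking expectations and using $(n+1)\log(1+1/n)\le1+1/n$, we obtain
\[
Y_{n+1}-Y_n\ge c_0-\frac1n-n(h_{n+1}-h_n).
\]
Divide by $n$ and sum over $2\le n\le L$. Since $h_{L+1}\le\log(L+1)$,
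\[
\frac{Y_{L+1}}L+\sum_{n=3}^L\frac{Y_n}{n(n-1)}\ge(c_0-1)\log L-O(1).
\]
By \eqref{eq:Y}, the left side is at most $(c(\sigma)/2+o(1))\log L$. Hence $c(\sigma)\ge2c_0-2$, which is (iii). \qed

\appendix
\section{Auxiliary results}

\begin{lem}\label{lem:linear}
Let $0<\delta\le1$ and $r=e^{-\delta}$. If $y_k\in[-N,N]$ for all $k\ge1$, then
\[
\sum_{k\ge1}\frac{r^k}k(y_k^2-y_{2k})\ge-2-\log(N/\delta).
\]
\end{lem}

\begin{proof}
Dropping the squares of odd index leaves $\sum_k\frac1k(\frac12r^{2k}y_{2k}^2-r^ky_{2k})$. Each bracket is at least $-\frac12$, so the terms with $k\le N/\delta$ add up to at least $-\frac12(1+\log(N/\delta))$. Each bracket is also at least $-Nr^k$, so the other terms add up to at least $-\delta\sum_{k\ge1}r^k\ge-1$.
\end{proof}

\begin{lem}\label{lem:approx}
Let $L\ge1$ be an integer and $\delta=1/L$. Then
\[
V(s)=\sum_{k=1}^L\Big(\frac1k-\frac1L\Big)\cos ks-\frac1{2L}
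\]
satisfies $|\ell(s)-V(s)|\le Q\kappa(s)$ for $0<|s|\le\pi$.
\end{lem}

\begin{proof}
Let $u=|1-e^{is}|$, so that $\kappa(s)\ge\log(1+(Lu)^{-2})$. We have $\ell-V=\frac12\sum_{k\in\Z}c_ke^{iks}$ with $c_k=1/\max(|k|,L)$. Therefore
\[
u^2|\ell(s)-V(s)|\le\frac12\sum_{k\in\Z}|c_{k+1}-2c_k+c_{k-1}|=\frac2{L(L+1)}.
\]
This settles the case $Lu\ge1$. If $Lu<1$, then $|s|\le\pi/(2L)$ and $V(s)=\log L+O(1)$. So $\ell(s)-V(s)=\log\frac1{Lu}+O(1)$, while $\kappa(s)\ge\max(\log2,\,2\log\frac1{Lu})$.
\end{proof}

\begin{lem}\label{lem:entropy}
For $0<s<1$ we have $H(s)\ge4s(1-s)\log2$.
\end{lem}

\begin{proof}
With $x=2s-1$, we have $\log2-H(s)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\le x^2\log2$.
\end{proof}

\end{document}
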